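# The Accuracy Limit of Sensor Fusion under Time-Varying, Noise-Aware Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant sensors let a vehicle bound its ranging error when fewer than half of them are attacked. We ask how much of the remaining error can be removed by collecting more data. The noise is independent across sensors and i.i.d. in time. The attacker sees the true value and the noise, and overwrites $q$ of the $N$ readings, chosen anew at each instant, where $1\le q<N/2$.

The answer depends on the least $k$ for which two product distributions can be coupled to differ in at most $k$ coordinates almost surely. For identical sensors with arbitrary laws, we give a one-sensor formula for this number. It is accurate up to a universal factor and rounding for every $N$, and up to a factor $1+o(1)$ when the number is large compared with $\ln N$.

Under Gaussian noise, one attacked reading per instant causes an error that no algorithm can remove. For identical Gaussian sensors of variance $\sigma^2$, the median of all recorded readings is optimal within an absolute constant, and asymptotically optimal when $q/\ln N\to\infty$. For $N=2q+1$ the limiting error is exactly $\sigma\Phi^{-1}(2^{-1/N})$. For identical uniform noise the limiting error is zero.

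## I. Introduction

Automated vehicles regulate their spacing with range sensors that can be spoofed. A standard defense is to measure the same gap several times and fuse the readings. Yang and Lv [1] study this defense when the set of attacked sensors may change at every instant. They show that the gap is reconstructible exactly when $q<N/2$, and give a fusion rule whose error is at most three times the noise bound. They also test for attacks over time windows and feed the fused value to a cruise controller. Their fusion rule uses one instant of data. This leaves open whether filtering, longer windows or better control can remove the remaining effect of the attack.

Deterministic guarantees for fusion and estimation with corrupted sensors are given in [2]–[4]. Random noise is treated in [5], [6] for a fixed attacked set. In that case averaging works: the median of the $N$ time averages converges to a constant true value. Robust statistics treats an attacker who corrupts a fraction of all the data, and the unavoidable bias is then governed by total variation distance [7], [8]. The attacker of [1] lies between these two. It can move, but it can never exceed $q$ corruptions at one instant. A rare noise pattern that it cannot disguise will eventually occur, and the defender can wait for it.

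Mo, Hespanha and Sinopoli [9] describe optimal one-shot detectors by sets separated in Hamming distance, and solve the case $N=2q+1$. Strassen's theorem [10] turns such problems into coupling problems, as in [11], [12]. For long product distributions, Barni and Tondi [13] relate distinguishability to the average transport cost. Yu [14] gives large-deviation and finer asymptotics for the probability that a coupling exceeds a given cost, and his work is the closest antecedent of ours. Here we need to know when that probability is *exactly zero* for a given $N$, even for a budget of one or two coordinates.

Our main result, Theorem 1, answers this question for identical sensors, with the accuracy stated in the abstract. The answer is a quantity that we call the vote distance, which can be much larger than total variation. The upper bounds also hold for independent sensors that are not identical. From them we derive the accuracy limit of fusion, and limits on detection, isolation and control. All the impossibility results use an attacker who sees the current noise.

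Section II gives preliminaries and Section III the model. Section IV proves the coupling theorem. Section V treats fusion, and Section VI detection, isolation and control. Section VII gives examples and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $s^\pm=\max(\pm s,0)$, $\operatorname{osc}g=\sup g-\inf g$, and $\operatorname{logit}u=\ln\frac u{1-u}$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$. Throughout, $N\ge2$ and
$$\ell=\ln(6N^2).$$

One sensor takes values in $\Omega=\mathbb R^r$. For $x,y\in\Omega^N$, let $\rho(x,y)$ be the number of indices $j$ with $x_j\ne y_j$. For $A\subset\Omega^N$, let $A^k=\{x:\rho(x,A)\le k\}$. Let $A^{(j)}$ be the set of points that agree with some point of $A$ outside coordinate $j$, so that $A^1=\bigcup_jA^{(j)}$.

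If $B$ is the complement of $A^k$, then $B^k$ is disjoint from $A$. We apply these operations only to open or closed sets, so the results are Borel. If $A$ is compact, every $A^k$ is closed.

### B. Two distances

**Definition 1 (Coupling number).** For laws $P,Q$ on $\Omega^N$, $\kappa(P,Q)$ is the least $k$ for which there are $X\sim P$ and $Y\sim Q$ with $\rho(X,Y)\le k$ almost surely.

Since $\{\rho\le k\}$ is closed, Strassen's theorem [10] gives
$$\kappa(P,Q)\le k\iff Q(A)\le P(A^k)\ \text{ for all compact }A.\tag{1}$$
For a product probability measure $\mu$, the Loomis–Whitney inequality [15], [16] states that $\mu(A)^{N-1}\le\prod_j\mu(A^{(j)})$. Hence
$$\mu(A^1)\ge\mu(A)^{1-1/N}.\tag{2}$$

**Definition 2 (Vote distance).** For laws $P,Q$ on $\Omega$,
$$V(P,Q)=\sup_{S\text{ Borel},\ \lambda>0}\ \frac1\lambda\left|\ln\frac{1+(e^\lambda-1)Q(S)}{1+(e^\lambda-1)P(S)}\right|.$$

Clearly $V\le1$, and letting $\lambda\to0$ shows that $V\ge\mathrm{TV}$. Letting $\lambda\to\infty$ shows that $V=1$ unless $P$ and $Q$ have the same null sets.

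**Lemma 1.** For bounded measurable $g$, we have $\mathbb E_Qe^g\le e^{V(P,Q)\operatorname{osc}g}\,\mathbb E_Pe^g$.

*Proof:* We may assume $0\le g\le\lambda=\operatorname{osc}g$ with $\lambda>0$. Let $S_u=\{e^g-1>u(e^\lambda-1)\}$. Then $e^g=\int_0^1\big(1+(e^\lambda-1)1_{S_u}\big)\,du$. Apply Definition 2 to each $S_u$ and integrate. ∎

## III. System Description

At each sampling instant, $N$ sensors measure a gap $d(t)\in\mathbb R$:
$$D(t)=d(t)\mathbf 1+\nu(t)+\eta(t),\qquad\operatorname{supp}\eta(t)\subseteq W(t).\tag{3}$$
Here $\nu$ is noise, $\eta$ is the attack, and $W(t)$ is the unknown attacked set.

**Assumption 1.** At every instant, $\operatorname{card}W(t)\le q$, where $1\le q<N/2$.

**Assumption 2.** The vectors $\nu(t)$ are i.i.d. with law $P=P_1\otimes\dots\otimes P_N$. We call the sensors *identical* if the $P_j$ coincide.

**Assumption 3.** The attacker may choose $W(t)$ and $\eta(t)$ using $d(t)$, $\nu(t)$, the past, and private randomness.

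**Remark 1.** The model of [1] allows every attack sequence satisfying Assumption 1, and so includes this attacker. Our impossibility results hold even if the defender knows $P$.

We measure accuracy in the case most favorable to the defender, that of a constant gap.

**Definition 3 (Accuracy limit).** Estimators $\hat d_T$ based on $D(1),\dots,D(T)$ *achieve* $\beta$ if $\Pr(|\hat d_T-d|>\beta)\to0$ as $T\to\infty$, uniformly over constant $d$ and over attackers. The infimum of all achievable $\beta$ is denoted by $\beta^*$.

## IV. Distinguishability under Time-Varying Attacks

In this section the readings may be vectors with any laws. The first lemma is the standard connection between testing and coupling [9], [11], [12].

**Lemma 2.** Let the attack-free reading vectors $X(t)$ be i.i.d. with law either $P$ or $Q$. If $\kappa(P,Q)\le2q$, there are attacks under which the process $D$ has the same law in both cases. Otherwise there is a test whose error probabilities tend to zero uniformly over attackers.

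*Proof:* Suppose $(X,Y)$ is a coupling with $\rho(X,Y)\le2q$. Form $Z$ from $X$ by copying $Y$ in the first $q$ coordinates where they differ, or in all of them if there are fewer. Then $Z$ is within distance $q$ of both $X$ and $Y$. At each instant the attacker sees one member of the pair, samples the other from its conditional law, and presents $Z$.

If $\kappa>2q$, then (1) gives a set $A$ with $Q(A)>P(A^{2q})$. The frequency of $\{D(t)\in A^q\}$ is at least that of $\{X(t)\in A\}$ and at most that of $\{X(t)\in A^{2q}\}$. The law of large numbers finishes the proof. ∎

The next lemma produces couplings that change very few coordinates. In the manner of Margulis [17], it expresses the rate of change of a probability through the boundary of the event.

**Lemma 3.** Let $P=\bigotimes P_j$ and $Q=\bigotimes Q_j$, where $P_j$ and $Q_j$ have the same null sets. Put $L_j=\ln(dQ_j/dP_j)$. For $\tau\in[0,1]$, let $\mu_{j,\tau}$ be the law proportional to $e^{\tau L_j}P_j$, and let $s_j=L_j-\mathbb E_{\mu_{j,\tau}}L_j$. Suppose these means are finite and, for some $b>0$,
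$$\mathbb E_{\mu_{j,\tau}}\exp(s_j^\pm/b)\le e$$
for both signs and all $j,\tau$. Then $\kappa(P,Q)\le\lceil5bN\rceil$.

*Proof:* Put $\mu_\tau=\bigotimes\mu_{j,\tau}$ and $K=5bN$. Expectations below are under $\mu_\tau$. The exponential moments justify the identity
$$\tfrac d{d\tau}\mu_\tau(E)=\mathbb E\Big[1_E\sum_js_j\Big].$$
Independence gives $\mathbb E\exp(\sum_js_j^\pm/b)\le e^N$. Jensen's inequality, conditional on $E$, then gives
$$\mathbb E\Big[1_E\sum_js_j^\pm\Big]\le b\,\psi(\mu_\tau(E)),\qquad\psi(m)=m\Big(N+\ln\frac1m\Big).\tag{4}$$
The function $\psi$ is increasing on $(0,1]$.

Let $A$ and $A^1$ be closed. We claim that
$$\mu_{\tau_1}(A)\le\mu_{\tau_0}(A^1)\quad\text{if }0\le\tau_1-\tau_0\le1/K.\tag{5}$$
Put $F=\mu_\tau(A)$ and $G=\mu_\tau(A^1)$, and let $B$ be the complement of $A^1$. The null sets do not depend on $\tau$, so we may assume $0<F\le G<1$. Define
$$\Delta=\operatorname{logit}G-\operatorname{logit}F.$$
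Let $u$ be either $F$ or $G$, and put $w=u(1-u)$. Note that $F(1-G)\le w\le1/4$.

**1) The two probabilities are separated.** Applying (2) to $A$ and to $B$ gives $G/F\ge F^{-1/N}$ and $(1-F)/(1-G)\ge(1-G)^{-1/N}$. Hence
$$N\Delta\ge\ln(1/w)>1.\tag{6}$$

**2) They move slowly compared with their separation.** The set $A^{(j)}$ does not depend on coordinate $j$, so $\mathbb E[1_{A^{(j)}}s_j]=0$. The same holds for $B^{(j)}$. Therefore
$$F'=-\sum_j\mathbb E[1_{A^{(j)}\setminus A}\,s_j],\qquad G'=\sum_j\mathbb E[1_{B^{(j)}\setminus B}\,s_j].$$
All the sets in these sums lie in $A^1\setminus A$, so (4) gives $|u'|\le b\psi(G-F)$. Applying (4) to the event that defines $u$, or to its complement, also gives $|u'|\le b\psi(\min(u,1-u))$.

Now $\min(u,1-u)\le2w$. If $\Delta\le1$, we also have
$$G-F=F(1-G)(e^\Delta-1)\le2w\Delta.$$
Thus $|u'|\le b\psi(2w\delta)$ with $\delta=\min(\Delta,1)$. By (6), $\ln(1/w)\le N\Delta$ and $\ln\frac1{2\delta}\le\ln\frac N2\le\frac N2$. It follows that
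$$|(\operatorname{logit}u)'|=\frac{|u'|}w\le2bN\delta\Big(\frac32+\Delta\Big)\le K\Delta.\tag{7}$$

**3) Interpolation.** On $[\tau_0,\tau_1]$ put $\alpha=K(\tau-\tau_0)\in[0,1]$ and
$$R=(1-\alpha)\operatorname{logit}G+\alpha\operatorname{logit}F.$$
By (7), $R'\le K\Delta-K\Delta=0$. Hence
$$\operatorname{logit}F(\tau_1)\le R(\tau_1)\le R(\tau_0)=\operatorname{logit}G(\tau_0),$$
which proves (5).

Finally, let $A$ be compact and $k=\lceil K\rceil$. Using (5) $k$ times gives $\mu_1(A)\le\mu_{1-1/k}(A^1)\le\dots\le\mu_0(A^k)$. The result follows from (1). ∎

**Theorem 1.** Let $P=\bigotimes P_j$ and $Q=\bigotimes Q_j$ be arbitrary product laws on $\Omega^N$. Put $V_j=V(P_j,Q_j)$ and $v=\sum_jV_j$. Then
$$\kappa(P,Q)\le\big\lceil100N\max_jV_j\big\rceil\tag{8}$$
and
$$\kappa(P,Q)\le v+3\sqrt{v\ell}+4\ell.\tag{9}$$
If the pairs $(P_j,Q_j)$ are all equal, then $v=NV_1$ and
$$v\ \le\ \kappa(P,Q)\ \le\ \min\big\{\lceil100v\rceil,\ v+3\sqrt{v\ell}+4\ell\big\}.\tag{10}$$

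*Proof:*

**1) The lower bound in (10).** Under a coupling with $\rho\le k$, the numbers of coordinates that lie in a set $S$ differ by at most $k$. Taking exponential moments of these counts gives
$$\big(1+(e^\lambda-1)Q_1(S)\big)^N\le e^{\lambda k}\big(1+(e^\lambda-1)P_1(S)\big)^N.$$
The same holds with $P$ and $Q$ exchanged. Thus $k\ge NV_1$.

**2) Proof of (8).** Put $V=\max_jV_j$. The claim is trivial if $V=0$. It is also trivial if $V>1/20$, because $\kappa\le N$. In the remaining case $P_j$ and $Q_j$ have the same null sets, and we verify the hypothesis of Lemma 3.

Let $y>0$, $S=\{L_j\ge y\}$ and $p=P_j(S)$. If $p>0$, take $e^\lambda-1=1/p$ in Definition 2. Since $Q_j(S)\ge e^yp$,
$$e^{y/2}\le\frac{1+e^y}2\le\Big(1+\frac1p\Big)^V\le\Big(\frac2p\Big)^V.$$
So $P_j(L_j\ge y)\le2e^{-y/(2V)}$. By symmetry, $Q_j(L_j\le-y)$ has the same bound. The measure $\pi=\min(P_j,Q_j)$ therefore satisfies $\pi(|L_j|\ge y)\le4e^{-y/(2V)}$, and integration gives
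$$\int e^{|L_j|/(4V)}\,d\pi\le5.$$

We have $\pi\le e^{\tau L_j}P_j\le e^{|L_j|}\pi$ and $\pi(\Omega)\ge1-V$. Also $1+\frac1{5V}\le\frac1{4V}$. Hence
$$\mathbb E_{\mu_{j,\tau}}e^{|L_j|/(5V)}\le\frac5{1-V}\le e^2.$$
By Jensen's inequality, $\mathbb E|L_j|\le10V$, so $\mathbb Ee^{|s_j|/(5V)}\le e^4$. A second application gives $\mathbb Ee^{|s_j|/(20V)}\le e$. Lemma 3 with $b=20V$ proves (8).

**3) Proof of (9).** Fix $\varepsilon\in(0,\frac12]$ and a nonempty open or compact set $A$. Let $f(x)=\rho(x,A)$. If all coordinates except the $j$-th are fixed, $f$ takes values in $\{n,n+1\}$ for some $n$. For $\gamma>0$, the function $-\gamma(1+\varepsilon)^f$ of that coordinate has oscillation at most $\gamma\varepsilon(1+\varepsilon)^n\le\gamma\varepsilon(1+\varepsilon)^f$. Lemma 1 gives
$$\mathbb E_{Q_j}\exp\big(-\gamma(1+\varepsilon)^f\big)\le\mathbb E_{P_j}\exp\big(-\gamma(1-\varepsilon V_j)(1+\varepsilon)^f\big).$$
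By Bernoulli's inequality,
$$1-\varepsilon V_j\ge(1-\varepsilon)^{V_j},\qquad(1+\varepsilon)^{1+2\varepsilon}\ge1+\varepsilon+2\varepsilon^2\ge\frac1{1-\varepsilon}.$$
Replacing $Q_j$ by $P_j$ one coordinate at a time therefore yields
$$\mathbb E_Q\exp\big(-\gamma(1+\varepsilon)^f\big)\le\mathbb E_P\exp\big(-\gamma(1+\varepsilon)^{f-(1+2\varepsilon)v}\big).\tag{11}$$

Put
$$k=1+\Big\lceil(1+2\varepsilon)v+\frac{\ell}{\ln(1+\varepsilon)}\Big\rceil.$$
Restrict the left side of (11) to $A$, and split the right side according to whether $f\le k-1$. For every $\gamma>0$ we obtain
$$e^{-\gamma}Q(A)\le P(A^{k-1})+e^{-6N^2\gamma}.\tag{12}$$

Suppose that $Q(A)>P(A^k)$ for some compact $A$. The complement $B$ of $A^k$ then satisfies $P(B)>Q(B^k)$. If $P(A^k)>\frac12$, then $Q(B^k)<\frac12$. So, after exchanging $(P,Q,A)$ with $(Q,P,B)$ if necessary, there is a finite $H\ge\ln2$ with
$$P(A^k)\le e^{-H}\le Q(A).$$
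By (2), $P(A^{k-1})\le e^{-H-H/N}$. Take $\gamma=H/(2N)$ in (12) and multiply by $e^{H+2\gamma}$. With $M=6N^2-2N-2\ge4.5N^2$, this gives
$$\gamma\le e^\gamma-1\le e^{-\gamma M}\le\frac1{e\gamma M}.$$
But $\gamma^2M\ge4.5(\ln2)^2/4>1/e$, a contradiction. By (1), $\kappa\le k$.

Since $1/\ln(1+\varepsilon)\le1/\varepsilon+1/2$, we have
$$\kappa\le v+2\varepsilon v+\ell/\varepsilon+\ell/2+2.$$
Choose $\varepsilon=\sqrt{\ell/(2v)}$ if $v\ge2\ell$, and $\varepsilon=1/2$ otherwise. As $\ell>3$, this proves (9). ∎

**Remark 2.** The lower bound uses only the number of sensors whose reading falls in one set $S$. Theorem 1 thus says that, for identical sensors, counting such votes tolerates as many attacks as any other test, up to the losses in (10).

## V. Secure Sensor Fusion

We return to (3). Let $P^\theta$ be the law of $\nu(t)+\theta\mathbf 1$, with marginals $P_j^\theta$. Put
$$q'=\max\{0,\ q-3\sqrt{q\ell}-2\ell\}.$$
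By (9), $v\le2q'$ implies $\kappa\le2q$ (trivially so if $q'=0$). Moreover $q'/q\to1$ when $q/\ln N\to\infty$.

**Theorem 2.** Under Assumptions 1–3,
$$\beta^*=\tfrac12\max\{\theta\ge0:\kappa(P,P^\theta)\le2q\}.\tag{13}$$
For every $T$ and every estimator, some $d$ and some attack cause an error of at least $\beta^*$ with probability at least $1/2$. For identical sensors, define
$$\omega(x)=\tfrac12\sup\{\theta\ge0:V(P_1,P_1^\theta)\le x\}.$$
Then
$$\max\Big\{\omega\Big(\frac q{50N}\Big),\ \omega\Big(\frac{2q'}N\Big)\Big\}\le\beta^*\le\omega\Big(\frac{2q}N\Big).\tag{14}$$

*Proof:* We first record a compactness fact. Suppose that the laws of $X_n$ and $Y_n$ converge weakly to $P$, and that $\rho(X_n,Y_n+\theta_n\mathbf 1)\le2q$ almost surely. Since $2q<N$, some coordinate agrees, so $|\theta_n|\le|X_n|+|Y_n|$. By tightness, $\theta_n$ is bounded. The pairs $(X_n,Y_n+\theta_n\mathbf 1)$ are then tight and lie in the closed set $\{\rho\le2q\}$. Hence every limit point $\theta$ satisfies $\kappa(P,P^\theta)\le2q$.

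In particular, the maximum in (13) exists. Call it $\theta^*$. By Lemma 2, the values $d=0$ and $d=\theta^*$ can produce the same law of $D$. Every estimate is at distance at least $\theta^*/2$ from one of them, which proves the lower bounds involving $\theta^*/2$.

For achievability we use a minimum-distance construction, as in [8]. Choose $\varepsilon_T\to0$ such that, with probability tending to one, the empirical law of $\nu(1),\dots,\nu(T)$ is within $\varepsilon_T$ of $P$ in the Prokhorov metric. Call $c$ *plausible* if there are vectors $z(1),\dots,z(T)$ with this same property and with $\rho(D(t),c\mathbf 1+z(t))\le q$ for all $t$. Whatever the attack, $d$ is plausible with probability tending to one.

Apply the compactness fact to the joint empirical law of the vectors that certify two plausible values. It shows that the plausible set has diameter at most $\theta^*+o(1)$, uniformly in the data. The midpoint of its convex hull therefore achieves every $\beta>\theta^*/2$. This proves (13), and (14) follows from (10). ∎

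**Remark 3 (A fusion algorithm).** For identical sensors with a log-concave density, a simple rule attains the upper bound in (14). Let $n_t(c)$ count the readings above $c$ at time $t$, and put
$$M_T(c)=\frac1\lambda\ln\Big(\frac1T\sum_{t=1}^Te^{\lambda n_t(c)}\Big).$$
This function is nonincreasing in $c$, and an attack changes it by at most $q$. Without attack, $M_T(d+u)$ converges to
$$m(u)=\frac N\lambda\ln\big(1+(e^\lambda-1)\Pr(\nu_1>u)\big).$$
The shifted laws have monotone likelihood ratios, so by the Neyman–Pearson lemma half-lines suffice in Definition 2. For $\beta>\omega(2q/N)$ there are thus $u$ and $\lambda\ne0$ with $m(u-\beta)-m(u+\beta)>2q$. Find where $M_T$ crosses the average of these two values, and subtract $u$. This estimate achieves $\beta$.

**Remark 4.** Suppose each noise density has a $c$-Lipschitz logarithm, as for Laplace, logistic and Student noise. Then Lemma 3 applies with $b=2c\theta$, so $\beta^*\ge q/(10cN)>0$.

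We now turn to Gaussian noise, for which the vote distance equals total variation.

**Lemma 4.** For $a>0$, $V\big(\mathcal N(0,1),\mathcal N(2a,1)\big)=2\Phi(a)-1$.

*Proof:* The right side is the total variation, so only the upper bound needs proof. By the Neyman–Pearson lemma, a set of measure $\Phi(x)$ under one law has measure at most $\Phi(x+2a)$ under the other. Fix $\lambda>0$ and consider the distribution function
$$\Gamma(x)=\lambda^{-1}\ln\big(1+(e^\lambda-1)\Phi(x)\big).$$
It suffices to show that $m(a):=\max_x[\Gamma(x+2a)-\Gamma(x)]\le2\Phi(a)-1$.

The density of $\Gamma$ is $h/\lambda$, where $h=\varphi/(c+\Phi)$ and $c=1/(e^\lambda-1)$. Put $y(x)=x+h(x)$. Then $h'=-hy$ and $y'=1-hy$. The function $y$ runs from $-\infty$ to $\infty$ and has derivative $1$ at each zero, so it has exactly one zero. Thus $h$ first increases strictly and then decreases strictly.

The maximizing interval $[x_-,x_+]$ is therefore determined by
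$$x_+-x_-=2a,\qquad h(x_+)=h(x_-).$$
Put $y_\pm=|y(x_\pm)|>0$. The two equations give $y_++y_-=2a$. Differentiating them in $a$ gives $x_+'=y_-/a$. Since $m'(a)=2h(x_+)/\lambda$, the arithmetic–geometric mean inequality yields
$$(\ln m')'(a)=-\frac{y_+y_-}a\ge-a=(\ln\varphi)'(a).$$
So $m'/(2\varphi)$ is nondecreasing. Both $m'$ and $2\varphi$ are probability densities on $(0,\infty)$, and hence $m(a)\le\int_0^a2\varphi=2\Phi(a)-1$. ∎

The next lemma uses the reduction to product sets from [9], followed by a single-crossing argument of the type in [18].

**Lemma 5.** Let $n\ge2$ and $a=\Phi^{-1}(2^{-1/n})$. The laws $\mathcal N(-a,1)^{\otimes n}$ and $\mathcal N(a,1)^{\otimes n}$ can be coupled to agree in at least one coordinate almost surely.

*Proof:* Let $P_-$ and $P_+$ be the one-dimensional laws. If $A$ is compact with coordinate projections $S_j$, then $A\subset\prod S_j$, and the complement of $A^{n-1}$ is $\prod S_j^c$. By (1), it suffices to prove
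$$\prod_jP_+(S_j)+\prod_jP_-(S_j^c)\le1.\tag{15}$$
This is trivial if some $P_+(S_j)$ is $0$ or $1$. Otherwise write $P_+(S_j)=\Phi(a+u_j)$. The Neyman–Pearson lemma gives $P_-(S_j^c)\le\Phi(a-u_j)$.

The function $h=\varphi/\Phi$ is decreasing and convex [19]. As a function of $\ln\Phi(a+u)$, the quantity $\ln\Phi(a-u)$ has slope $-h(a-u)/h(a+u)$, and so is concave. Choose $u$ with $\Phi(a+u)^n=\prod_j\Phi(a+u_j)$. By Jensen's inequality, the left side of (15) is at most
$$R(u)=\Phi(a+u)^n+\Phi(a-u)^n.$$

The function $R$ is even, and $R(0)=R(\infty)=1$. Its derivative has the sign of
$$g(u)=(n-1)\big[\ln\Phi(a+u)-\ln\Phi(a-u)\big]-2au.$$
We have $g(0)=0$ and $g''(u)=(n-1)[h'(a+u)-h'(a-u)]\ge0$ for $u\ge0$. So on $[0,\infty)$, $R'$ can change sign only from negative to positive. Hence $R\le1$. ∎

**Theorem 3.** Let Assumptions 1–3 hold with $P_j=\mathcal N(0,\sigma_j^2)$ and $\sigma_{\min}=\min_j\sigma_j>0$. For $0\le x<N/2$, let $\beta_{\rm med}(x)$ be the solution $\beta$ of
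$$\sum_j\big(2\Phi(\beta/\sigma_j)-1\big)=2x.$$

1. The median of all $NT$ readings achieves every $\beta>\beta_{\rm med}(q)$, without knowledge of $q$ or of the variances. Moreover,
$$\max\Big\{\frac{q\,\sigma_{\min}}{5N},\ \beta_{\rm med}(q')\Big\}\le\beta^*\le\beta_{\rm med}(q).\tag{16}$$
2. If all $\sigma_j=\sigma$, then $\beta_{\rm med}(q)=\sigma\Phi^{-1}(\frac12+\frac qN)$. The ratio $\beta_{\rm med}(q)/\beta^*$ is bounded by an absolute constant, and tends to $1$ along every sequence with $q/\ln N\to\infty$.
3. If all $\sigma_j=\sigma$ and $N=2q+1$, then
$$\beta^*=\sigma\,\Phi^{-1}(2^{-1/N}).$$
The median over time of the instantaneous medians achieves every $\beta>\beta^*$.

*Proof:*

**1)** For $\beta>\beta_{\rm med}(q)$, the average number of readings above $d+\beta$ per instant is asymptotically at most
$$q+\sum_j\big(1-\Phi(\beta/\sigma_j)\big)<N/2.$$
The same holds below $d-\beta$. This proves the claim about the median.

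By Lemma 4, the shift $\theta=2\beta_{\rm med}(q')$ has $v=2q'$. Thus (9) and (13) give $\beta^*\ge\beta_{\rm med}(q')$.

For a Gaussian shift by $\theta$, the variable $s_j$ of Lemma 3 is distributed as $\theta Z/\sigma_j$ with $Z\sim\mathcal N(0,1)$. Since $\mathbb Ee^{Z^+}\le\frac12+\sqrt e<e$, that lemma gives
$$\kappa(P,P^\theta)\le\lceil5N|\theta|/\sigma_{\min}\rceil.\tag{17}$$
With (13), this completes (16).

**2)** If $q\le N/4$, the first lower bound in (16) shows that the ratio is bounded. If $q>N/4$, put $n=\lfloor N/(N-2q)\rfloor\ge2$. Apply Lemma 5 independently to $N-2q$ disjoint groups of $n$ sensors, and couple the remaining sensors independently. At least $N-2q$ coordinates agree, so $\beta^*\ge\sigma\Phi^{-1}(2^{-1/n})$. Therefore
$$\frac{\beta_{\rm med}(q)}{\beta^*}\le\frac{\Phi^{-1}\big(1-\frac1{2n+2}\big)}{\Phi^{-1}(2^{-1/n})}.\tag{18}$$
Numerator and denominator are positive and both asymptotic to $\sqrt{2\ln n}$. The right side is thus bounded, and tends to $1$ as $n\to\infty$.

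For the limit, pass to a subsequence along which $q/N$ converges. If the limit is $1/2$, use (18). Otherwise use (16) and $q'/q\to1$.

**3)** Lemma 5 and (13) give the lower bound. The instantaneous median lies between $d+\min_j\nu_j(t)$ and $d+\max_j\nu_j(t)$. For $\beta>\sigma\Phi^{-1}(2^{-1/N})$, each of the events $\{\max_j\nu_j>\beta\}$ and $\{\min_j\nu_j<-\beta\}$ has probability less than $1/2$. The law of large numbers gives the upper bound. ∎

## VI. Detection, Isolation and Control

The detector in [1] uses time windows to raise its detection rate. Under Gaussian noise there are attacks against which no window length helps.

**Corollary 1.** Let the noise be as in Theorem 3. Let $d(t)$ and $\zeta(t)$ be deterministic sequences with $|\zeta(t)|\le q\sigma_{\min}/(5N)$. There is an attack under which $D$ has exactly the law of attack-free readings of $d+\zeta$.

Consequently, suppose that a detection or isolation rule uses only $D$, and has false-alarm probability at most $\alpha$ for every signal. Then it flags this attack with probability at most $\alpha$.

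*Proof:* By (17), $\kappa(P,P^{\zeta(t)})\le q$. The attacker applies the corresponding coupling independently at each instant. ∎

Now consider a platoon with gaps $d_i$, speeds $v_i$ and spacing errors $e_i=d_i-r_i-h_iv_i$, where $r_i$ and $h_i$ are constants as in [1]. Each vehicle has its own independent sensor bank (3), with attack budget $q$.

**Corollary 2.** Let Assumptions 1–3 hold for each bank. Suppose the gaps affect the controllers and the vehicle motion only through the range readings. The controllers may be nonlinear and centralized, and may know all speeds and accelerations exactly. Take any initial state, and a second one in which every gap is larger by $2\beta^*$. There are attacks for which the respective spacing errors satisfy
$$\mathbb E|e_i(t)|+\mathbb E|\tilde e_i(t)|\ge2\beta^*\qquad\text{for all }i\text{ and }t.$$

*Proof:* By (13), the noises in the two scenarios can be coupled so that $\rho(\nu,\tilde\nu+2\beta^*\mathbf 1)\le2q$ for every bank and instant. While the gaps differ by $2\beta^*$, the attacks of Lemma 2 make the readings identical. By induction on time, the controls and speeds are identical, and the gaps keep this difference. Hence $\tilde e_i-e_i=2\beta^*$. ∎

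## VII. Examples

**Example 1.** Take three identical Gaussian sensors and $q=1$. If the attacked sensor is fixed, the median of the three time averages converges to $d$. If the attacker can move, Theorem 3 gives $\beta^*=\sigma\Phi^{-1}(2^{-1/3})\approx0.82\sigma$. An infinite record thus leaves an error close to the standard deviation of a single reading.

**Example 2.** Let all noises be uniform on $(-a,a)$. Every nonzero shift changes the null sets, so $V=1$ and $\beta^*=0$. For fixed $N$ and $q$, the optimal error has order $T^{-1/(2q+1)}$.

For the upper bound, take the maximum over time of the $(q+1)$-th largest reading, and subtract $a$. This estimate never exceeds $d$. It exceeds $d-\varepsilon$ once $2q+1$ noises have exceeded $a-\varepsilon$ at the same instant. For $0<\varepsilon<2a$, its error is therefore larger than $\varepsilon$ with probability at most $\exp(-T(\varepsilon/2a)^{2q+1})$.

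For the lower bound, couple the readings for $d$ and $d+\varepsilon$ sensor by sensor, each with mismatch probability $\varepsilon/2a$. The attacker can make the two records equal unless some instant has more than $2q$ mismatches. That event has probability at most $T\binom N{2q+1}(\varepsilon/2a)^{2q+1}$.

**Example 3.** Let $N$ independent binary detectors each fire with probability $0.001$ on a clear road and $0.1$ near an obstacle. The total variation is $0.099$, so an attacker limited only on average can confuse the two cases by corrupting under $5\%$ of the readings. Taking $e^\lambda=1001$ gives $V\ge\ln50.5/\ln1001>0.56$. By Lemma 2 and Theorem 1, an attacker with a limit at each instant needs $q>0.28N$.

## VIII. Conclusion

For identical independent sensors facing a noise-aware attacker, the vote distance determines, within the bounds (10), how many readings per instant must be corrupted to confuse two situations forever. Uniform noise allows the effect of such an attack to be removed over time. Gaussian noise leaves an error that survives any amount of filtering and, under the conditions of Corollary 2, any controller.

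We have not determined the sharp constant in (10) when $v=O(\ln N)$, nor the exact Gaussian limit for finite $N>2q+1$. It is also open whether the median of instantaneous medians is exactly optimal for identical Gaussian sensors whenever $N$ is odd.

## References

[1] T. Yang and C. Lv, "A secure sensor fusion framework for connected and automated vehicles under sensor attacks," arXiv:2103.00883, 2021.

[2] K. Marzullo, "Tolerating failures of continuous-valued sensors," *ACM Trans. Comput. Syst.*, vol. 8, 1990.

[3] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *Proc. American Control Conf.*, 2015.

[5] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462, 2015.

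[6] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," arXiv:1903.05698, 2019.

[7] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[8] D. L. Donoho and R. C. Liu, "The 'automatic' robustness of minimum distance functionals," *Ann. Statist.*, vol. 16, 1988.

[9] Y. Mo, J. P. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[10] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[11] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Proc. NeurIPS*, 2019.

[12] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," in *Proc. ICML*, 2020.

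[13] M. Barni and B. Tondi, "Source distinguishability under distortion-limited attack: An optimal transport perspective," *IEEE Trans. Inf. Forensics Security*, vol. 11, 2016.

[14] L. Yu, "Asymptotics for Strassen's optimal transport problem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 59, 2023.

[15] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[17] G. A. Margulis, "Probabilistic characteristics of graphs with large connectivity," *Problemy Peredachi Informatsii*, vol. 10, 1974.

[18] W. R. van Zwet, "Mean, median, mode II," *Statistica Neerlandica*, vol. 33, 1979.

[19] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.
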